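# Convergence of Online Support Vector Regression with Truncated ε-Insensitive Pinball Loss: A Counterexample and a Short Proof of a Corrected Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Truncating a loss protects online regression from outliers, at the price of convexity. Shan et al. state that their truncated pinball algorithm, TIPOSVR, has average regret of order $T^{-1/2}$ when its residuals and an auxiliary quantity avoid two intervals lying just beyond the truncation points. We show that this theorem is false as stated, and we give a short proof of a corrected version. For bounded kernels and learning rates $\eta t^{-1/2}$, the average regret on any stream is at most $O(T^{-1/2})$ plus an explicit penalty for residuals near a truncation point. The penalty vanishes if the residuals avoid two intervals *centered* at those points. Under this condition the published constant is also recovered, provided that the regularization parameter $C$ and the asymmetry parameter $\tau$ satisfy $C\max\{1,\tau\}\le\sqrt2$. The proof consists of one scalar inequality, the completion of a square, and a telescoping sum.

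**Keywords:** online learning; kernel regression; truncated loss; regret bound; counterexample

**MSC:** 68W27; 68T05

## 1. Introduction

Online support vector regression (SVR) fits a function to a data stream by taking one gradient step per sample. Each step acts on a loss plus a quadratic regularizer. If the loss is convex and Lipschitz and the kernel is bounded, the average risk over $T$ rounds exceeds that of the best fixed function by at most $O(T^{-1/2})$ [3,4].

To handle asymmetric noise and outliers, Shan, Zhang, Li, Xie and You [1] introduced the truncated ε-insensitive pinball loss (TIPL) and the associated algorithm TIPOSVR. This loss is constant outside an interval $[-\delta/\tau,\delta]$, so it is not convex. Theorem 1 of [1] asserts that the convex rate survives under an exclusion condition. The argument passes through strong pseudo-convexity, using two propositions from Liang et al. [2] and two further lemmas.

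Our aim was to find a simpler proof of that theorem. **It cannot be proved at its stated strength, because it is false.** We therefore refute it and prove a corrected statement. The contributions are as follows:

1. For bounded kernels and learning rates $\eta t^{-1/2}$, we prove a regret bound on every stream, with an explicit penalty for residuals near $\delta$ or $-\delta/\tau$ (Theorem 1). It gives the rate $T^{-1/2}$ under a two-sided exclusion condition (Corollary 1). No generalized convexity is used.
2. We give a stream that satisfies all the published hypotheses and has average regret bounded away from zero. A second stream shows that the published constant can fail for large $C$, even under the corrected condition (Proposition 1).
3. For normalized kernels and $\delta-\varepsilon\ge C\max\{1,\tau\}^2$, we show that no point can be dropped from the two excluded intervals (Proposition 2).

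Section 2 reviews earlier work, and Section 3 recalls the algorithm and the published claim. Section 4 proves the corrected bound. Section 5 contains the counterexamples, and Section 6 concludes.

## 2. Literature Review

### 2.1. Robust Loss Function

A truncated loss can be written as a difference of convex functions. Collobert et al. [5] used this for classification, and Zhao and Sun [6] used it for regression. The same decomposition underlies Property 1 below.

The closest analyses to ours are [1] and the study of the symmetric canal loss in [2], on which [1] is modeled. The idea of excluding residuals near the truncation points comes from these papers. We know [2] only through its description in [1], and we have not examined the supplementary proofs of [1]. Our counterexamples concern the statements printed in [1]. We are not aware of another proof or an earlier correction.

### 2.2. Online Learning Algorithm

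The telescoping analysis of online gradient descent is due to Zinkevich [3]. Kivinen, Smola and Williamson [4] analyzed regularized kernel updates, in which shrinkage keeps the iterates bounded. Lemma 2 is their argument, written out for an arbitrary starting point and any $\eta>0$. Retaining the quadratic term supplied by strong convexity is also standard [7].

Chen et al. [8] observed that an additive error in the tangent inequality simply adds to the regret. We follow this principle and compute the error for regularized TIPL. Multiplicative relaxations are more delicate, since the best fixed function need not do better than the learner in each round. Pedramfar et al. [9] study relaxations whose factor depends on the sign of the linear term, and they show that the resulting classes are not closed under sums.

## 3. Related Work

### 3.1. Truncated ε-Insensitive Pinball Loss

Fix $0<\varepsilon<\delta$ and $\tau>0$. The convex ε-insensitive pinball loss $P$ and its truncation $L$ are

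$$
P(u)=\max\{0,\ u-\varepsilon,\ -\tau u-\varepsilon\},\qquad L(u)=\min\{\delta-\varepsilon,\ P(u)\}. \tag{1}
$$

As in [1], $L'$ is the right derivative. It equals $1$ on $[\varepsilon,\delta)$, equals $-\tau$ on $[-\delta/\tau,-\varepsilon/\tau)$, and vanishes elsewhere. Thus $L$ is Lipschitz with constant $m=\max\{1,\tau\}$.

### 3.2. Online SVR

Let $\mathcal H$ be a reproducing kernel Hilbert space with kernel $\kappa$. Let $(x_t,y_t)_{t\ge1}$ be a stream with $\kappa(x_t,x_t)\le X^2$. For $C>0$, the instantaneous risk is

$$
R_t(f)=\tfrac12\|f\|^2+C\,L(f(x_t)-y_t). \tag{2}
$$

Its second term is Lipschitz in $f$ with constant $G=CmX$.

Write $f_t$ for the hypothesis held when sample $t$ arrives, and $\zeta_t=f_t(x_t)-y_t$ for its residual. With $\eta_t=\eta t^{-1/2}$, the TIPOSVR update is

$$
f_{t+1}=f_t-\eta_tz_t,\qquad z_t=f_t+C\,L'(\zeta_t)\,\kappa(x_t,\cdot). \tag{3}
$$

Let $\hat g$ minimize $\sum_{t\le T}R_t$. A minimizer exists: projection onto the span of the $\kappa(x_t,\cdot)$, $t\le T$, does not increase the sum, and the sum is continuous and coercive on that span. The average regret is

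$$
\mathcal E_T=\frac1T\sum_{t=1}^T\bigl(R_t(f_t)-R_t(\hat g)\bigr). \tag{4}
$$

### 3.3. The Published Claim

For a comparator $g\in\mathcal H$, put

$$
u_t=\frac{f_t-g}{\|f_t-g\|},\qquad q_t=u_t(x_t)^2,\qquad \theta_t=y_t-g(x_t)+u_t(x_t)\langle u_t,g\rangle, \tag{5}
$$

with $u_t=0$ if $f_t=g$. Note that $q_t\le\kappa(x_t,x_t)\le X^2$. The number $\theta_t$ is called $t_0$ in [1], where the hypothesis is that, in every round,

$$
\zeta_t,\ \theta_t\ \notin\ [-\delta/\tau-q_t,\ -\delta/\tau]\ \cup\ [\delta,\ \delta+q_t]. \tag{H}
$$

Theorem 1 of [1] claims that (H) and $0<\eta<C$ imply

$$
\mathcal E_T\le\alpha T^{-1/2}+o(T^{-1/2}), \tag{6}
$$

where

$$
\alpha=KX^2\Bigl(\frac2\eta+4\eta\Bigr),\qquad K=\max\Bigl\{2,\ 1+\frac{C\tau^2X^2}{\delta},\ 1+\frac{C\tau X^2}{\delta\tau-\varepsilon}\Bigr\}. \tag{7}
$$

It rests on Lemma 2 of [1], which claims that (H) implies

$$
R_t(f_t)-R_t(g)\le K\langle z_t,f_t-g\rangle. \tag{8}
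$$

We use neither claim. Both are refuted in Section 5.

## 4. Convergence of Online SVR with the TIPL Function

### 4.1. A Property of the TIPL Function

A tangent of $L$ can rise above $L$ only after it passes a truncation point.

**Property 1.** *For all real $\zeta$ and $h$,*

$$
L(\zeta)+L'(\zeta)h-L(\zeta+h)\le\max\bigl\{0,\ |h|-|\zeta-\delta|,\ \tau(|h|-|\zeta+\delta/\tau|)\bigr\}. \tag{9}
$$

**Proof.** If $-\delta/\tau\le\zeta<\delta$, then $L$ and the convex function $P$ have the same value and right derivative at $\zeta$. The left side is therefore at most

$$
(P-L)(\zeta+h)=\max\bigl\{0,\ h-|\zeta-\delta|,\ \tau(-h-|\zeta+\delta/\tau|)\bigr\}.
$$

Otherwise the left side equals $\max\{0,\ \delta-\varepsilon-P(\zeta+h)\}$. By (1), the second entry is at most $-h-|\zeta-\delta|$ when $\zeta\ge\delta$, and at most $\tau(h-|\zeta+\delta/\tau|)$ when $\zeta<-\delta/\tau$. □

### 4.2. Convergence of TIPOSVR

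The error in (9) grows linearly with $|h|$, whereas the regularizer provides a quadratic gain. Balancing the two leaves the penalty

$$
\Delta_t=C\max\Bigl\{0,\ \ \frac{Cq_t}2-|\zeta_t-\delta|,\ \ \tau\Bigl(\frac{C\tau q_t}2-|\zeta_t+\delta/\tau|\Bigr)\Bigr\}. \tag{10}
$$

**Lemma 1.** *For every $g\in\mathcal H$ and every $t$,*

$$
R_t(f_t)-R_t(g)\le\langle z_t,f_t-g\rangle+\Delta_t .
$$

**Proof.** Put $r=\|f_t-g\|$ and $h=g(x_t)-f_t(x_t)$, so that $|h|=r\sqrt{q_t}$. Expanding (2) and (3) gives

$$
R_t(f_t)-R_t(g)-\langle z_t,f_t-g\rangle=C\bigl[L(\zeta_t)+L'(\zeta_t)h-L(\zeta_t+h)\bigr]-\tfrac12r^2. \tag{11}
$$

Apply (9), and then use $Csr\sqrt{q_t}-\frac12r^2\le\frac12C^2s^2q_t$ with $s=1$ and $s=\tau$. □

**Lemma 2.** *Let $\alpha_0=G^2(2/\eta+4\eta)$. If $\|g\|\le G$, then*

$$
\sum_{t=1}^T\langle z_t,f_t-g\rangle\le\alpha_0\sqrt T+o(\sqrt T).
$$

*The remainder depends only on $T$, $G$, $\eta$ and $\|f_1\|$. It is zero if $\eta\le1$ and $\|f_1\|\le G$.*

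**Proof.** Define $b_1=\max\{G,\|f_1\|\}$ and $b_{t+1}=|1-\eta_t|b_t+\eta_tG$. By (3), $\|f_t\|\le b_t$. Hence both $\|z_t\|$ and $r_t=\|f_t-g\|$ are at most $b_t+G$.

Once $\eta_t\le1$, we have $b_{t+1}-G=(1-\eta_t)(b_t-G)$. Since $\sum\eta_t=\infty$, it follows that $b_t\to G$. If $\eta\le1$ and $\|f_1\|\le G$, then $b_t=G$ for all $t$.

Expanding $r_{t+1}^2$ gives

$$
\langle z_t,f_t-g\rangle=\frac{r_t^2-r_{t+1}^2}{2\eta_t}+\frac{\eta_t}2\|z_t\|^2 .
$$

Let $w_t=\sqrt t-\sqrt{t-1}$, so that $\eta_t/2\le\eta w_t$. Summing by parts and dropping the non-positive final term, we obtain

$$
\sum_{t=1}^T\langle z_t,f_t-g\rangle\le\sum_{t=1}^Tw_t\Bigl(\frac{r_t^2}{2\eta}+\eta\|z_t\|^2\Bigr)\le\Bigl(\frac1{2\eta}+\eta\Bigr)\sum_{t=1}^Tw_t(b_t+G)^2 .
$$

The weights $w_t$ sum to $\sqrt T$, and $(b_t+G)^2\to4G^2$. □

**Theorem 1.** *Let $C,\eta,\tau>0$, $0<\varepsilon<\delta$ and $f_1\in\mathcal H$. On every stream with $\kappa(x_t,x_t)\le X^2$, TIPOSVR with learning rates $\eta t^{-1/2}$ satisfies*

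$$
\mathcal E_T\le\alpha_0T^{-1/2}+\frac1T\sum_{t=1}^T\Delta_t+o(T^{-1/2}),\qquad \alpha_0=C^2m^2X^2\Bigl(\frac2\eta+4\eta\Bigr), \tag{12}
$$

*where $\Delta_t$ is computed with $g=\hat g$. The remainder is uniform over streams, and it is zero if $\eta\le1$ and $\|f_1\|\le G$.*

**Proof.** For $0<s<1$, comparing the minimizer $\hat g$ with $s\hat g$ gives $\frac12(1-s^2)\|\hat g\|^2\le G(1-s)\|\hat g\|$. Dividing by $1-s$ and letting $s\to1$ shows that $\|\hat g\|\le G$. Now sum Lemma 1 with $g=\hat g$ and apply Lemma 2. □

**Corollary 1** (Corrected convergence theorem). *In the setting of Theorem 1, suppose that for all $t\le T$,*

$$
|\zeta_t-\delta|\ge\frac{Cq_t}2\qquad\text{and}\qquad|\zeta_t+\delta/\tau|\ge\frac{C\tau q_t}2. \tag{H*}
$$

*Then $\mathcal E_T\le\alpha_0T^{-1/2}+o(T^{-1/2})$. If also $C^2m^2\le K$, and in particular if $Cm\le\sqrt2$, then (6) holds with the published constant $\alpha$.*

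**Proof.** Every $\Delta_t$ is zero, $\alpha_0=(C^2m^2/K)\,\alpha$, and $K\ge2$. □

When $C=\tau=1$, the intervals excluded by (H\*) are the interiors of the published intervals, moved inward by half their length. No condition on $\theta_t$ is needed, and the restriction $\eta<C$ disappears. The parameter grid of [1] has $Cm\le0.7$, so on that grid $\alpha_0<\alpha/4$.

Replacing $q_t$ by $\kappa(x_t,x_t)$ gives a sufficient condition that can be checked during the run. There is also a sufficient condition on the data alone. If $f_1=0$ and $\eta\le1$, then $|f_t(x_t)|\le CmX^2$. In that case (H\*) holds whenever every label is at distance at least $\frac32CmX^2$ from both $-\delta$ and $\delta/\tau$. Arbitrarily large outliers are allowed.

## 5. Counterexamples on Synthetic Datasets

Throughout this section $f_1=0$, and all inputs equal one point $x$ with $\kappa(x,x)=1$. Any Gaussian kernel qualifies. We take $X=1$ and write $e=\kappa(x,\cdot)$.

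### 5.1. Alternating Labels

**Lemma 3.** *Let $\tau=1$, $0<\eta\le1$ and $\varepsilon+C\eta<Y<\delta-C\eta$. Let $y_t=\sigma_tY$, where $\sigma_t=(-1)^{t-1}$. Then $\|f_t\|\le C\eta$, and (H) holds for every $t$ and every $g\in\mathcal H$. Moreover,*

$$
\frac1T\sum_{t=1}^TR_t(f_t)\ge C(Y-\varepsilon)+C^2\eta\,T^{-1/2}-O\Bigl(\frac{\log T}T\Bigr). \tag{13}
$$

**Proof.** Each iterate is a multiple of $e$, so write $f_t=-\sigma_tp_te$. We show by induction that

$$
C(\eta_t-\eta)\le p_t\le C\eta .
$$

This holds for $p_1=0$. If it holds at time $t$, then $\zeta_t=-\sigma_t(Y+p_t)$ with $\varepsilon<Y+p_t<\delta$. Thus $L'(\zeta_t)=-\sigma_t$, and (3) becomes

$$
p_{t+1}=C\eta_t-(1-\eta_t)p_t. \tag{14}
$$

This lies between $C\eta_t-C\eta$ and $C\eta$. Since $\eta_{t+1}\le\eta_t$, the induction is complete. In particular, $\|f_t\|\le C\eta$ and $|\zeta_t|<\delta$.

Now fix $g$, and let $\Pi$ be the orthogonal projection onto $u_t^\perp$. Then $\theta_t=y_t-(\Pi g)(x)$ and $\Pi g=\Pi f_t$, so $|\theta_t|\le Y+C\eta<\delta$. Both intervals in (H) are disjoint from $(-\delta,\delta)$, so (H) holds.

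Finally, $R_t(f_t)=C(Y-\varepsilon)+Cp_t+\frac12p_t^2$, and (14) gives $p_t+p_{t+1}=\eta_t(C+p_t)$. Hence

$$
R_t(f_t)+R_{t+1}(f_{t+1})-2C(Y-\varepsilon)\ \ge\ C^2\eta_t+C\eta_tp_t+\tfrac12p_t^2\ \ge\ C^2\bigl(\eta_t-\tfrac12\eta_t^2\bigr).
$$

Sum this over odd $t<T$. The terms $\eta_t$ sum to $\eta\sqrt T+O(1)$, their squares sum to $O(\log T)$, and an unpaired last round contributes $O(1)$. This proves (13). □

**Proposition 1.** *Let $\tau=1$ and $y_t=(-1)^{t-1}Y$. Each of the following choices satisfies $0<\eta<C$ and satisfies (H) for every comparator, yet violates (6).*

*(a) If $\delta-\varepsilon\ge C$, $0<\eta<\min\{C,1/8\}$ and $Y=\delta-C/8$, then*

$$
\liminf_{T\to\infty}\mathcal E_T\ge C^2/16 .
$$

*(b) If $C\ge4$, $\eta=\varepsilon=1$, $Y=2C$ and $\delta=4C$, then $\alpha=12$, whereas*

$$
\liminf_{T\to\infty}\sqrt T\,\mathcal E_T\ge C^2\ge16 .
$$

*The stream in (b) also satisfies the two-sided condition of Corollary 1.*

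**Proof.** Lemma 3 applies in both cases.

(a) Take $g=(C/2)e$. On the label $Y$ its loss is $Y-\varepsilon-C/2$. On the label $-Y$ its residual exceeds $\delta$, so its loss is $\delta-\varepsilon=Y-\varepsilon+C/8$. Its average risk therefore tends to

$$
\frac{C^2}8+C(Y-\varepsilon)+\frac C2\Bigl(-\frac C2+\frac C8\Bigr)=C(Y-\varepsilon)-\frac{C^2}{16}.
$$

The minimizer $\hat g$ does at least as well, and comparison with (13) gives the claim.

(b) Formula (7) gives $K=2$ and $\alpha=12$. Since $R_t(0)=C(Y-\varepsilon)$, the lower bound follows from (13). Since $|\zeta_t|\le3C=\delta-C$ and $q_t\le1$, condition (H\*) holds. □

Part (a) includes $C=0.5$, $\tau=1$, $\delta=1.6$ and $\varepsilon=0.04$, all of which belong to the parameter grid of [1]. With $\eta=0.1$ and labels $\pm1.5375$, the lower limit of the average regret is at least $1/64$. The learner balances the two labels, while a better function gives up on one of them and pays the capped loss. All residuals lie *inside* the truncation points, so lengthening the intervals of (H) outward would not help.

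Part (a) is unaffected if the published theorem is read as evaluating the hypothesis after the update. Indeed, $\|f_{t+1}-f_t\|\to0$, and the verification of (H) needs only the norm bound $C\eta$.

The same stream locates the faulty step. Take $t=1$ and $g=-(C/8)e$ in (a). Then

$$
R_1(f_1)-R_1(g)=-\frac{17C^2}{128},\qquad\langle z_1,f_1-g\rangle=-\frac{16C^2}{128},
$$

so (8) fails for every $K\ge2$. When the inner product is negative, a larger $K$ makes (8) harder to satisfy.

### 5.2. Constant Residuals

For a normalized kernel we have $q_t\le1$. Corollary 1 then gives the rate $T^{-1/2}$ whenever the residuals avoid

$$
B=\Bigl(-\frac\delta\tau-\frac{C\tau}2,\ -\frac\delta\tau+\frac{C\tau}2\Bigr)\cup\Bigl(\delta-\frac C2,\ \delta+\frac C2\Bigr).
$$

When the sloped parts of $L$ are long enough, every point of $B$ must be excluded.

**Proposition 2.** *Let $\delta-\varepsilon\ge Cm^2$ and $\eta>0$. For each $\zeta\in B$ there is a stream with $\zeta_t=\zeta$ for all $t$ and $\liminf_{T\to\infty}\mathcal E_T>0$.*

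**Proof.** Define the labels recursively by $y_t=f_t(x)-\zeta$, and put $f_*=-CL'(\zeta)e$. Then $z_t=f_t-f_*$ and $z_{t+1}=(1-\eta_t)z_t$, so $z_t\to0$. For $g=f_*+he$, identity (11) gives

$$
R_t(f_t)-R_t(g)\longrightarrow C\bigl[L(\zeta)+L'(\zeta)h-L(\zeta+h)\bigr]-\tfrac12h^2 .
$$

Choose $(c,s)\in\{(\delta,1),(-\delta/\tau,\tau)\}$ with $|\zeta-c|<Cs/2$. Since $\delta-\varepsilon\ge Cs^2$, the loss is affine on each of $[c-Cs,c]$ and $[c,c+Cs]$, and its slope drops by $s$ at $c$.

Take $h=Cs$ if $\zeta<c$, and $h=-Cs$ otherwise. The bracket then equals $s(Cs-|\zeta-c|)$, so the limit is $Cs(Cs/2-|\zeta-c|)>0$. Averaging over $t$ completes the proof. □

## 6. Conclusions

The convergence theorem of [1] fails for two separate reasons. Its excluded intervals cover only one side of each truncation point, and its constant does not account for the size of the loss gradient.

For bounded kernels and learning rates $\eta t^{-1/2}$, the intended rate holds under the two-sided condition (H\*). The published constant then holds as well when $C^2\max\{1,\tau\}^2\le K$. Beyond the classical convex argument, the proof needs only Property 1 and the completed square in Lemma 1.

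The main limitation is that (H\*) restricts the stream. Without it, Theorem 1 carries a penalty that need not vanish, and Section 5 shows that the algorithm itself can then have linear regret. We have not optimized the numerical factors in $\alpha_0$. The experimental findings of [1] are not affected by these results.

## Abbreviations

| Abbreviation | Meaning |
|---|---|
| SVR | Support vector regression |
| TIPL | Truncated ε-insensitive pinball loss |
| TIPOSVR | Online SVR with TIPL |

## References

1. Shan, X.; Zhang, Z.; Li, X.; Xie, Y.; You, J. Robust Online Support Vector Regression with Truncated ε-Insensitive Pinball Loss. *Mathematics* **2023**, *11*, 709.
2. Liang, X.; Zhang, Z.; Song, Y.; Jian, L. Kernel-based online regression with canal loss. *Eur. J. Oper. Res.* **2022**, *297*, 268–279.
3. Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. In Proceedings of the International Conference on Machine Learning, 2003; pp. 928–936.
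4. Kivinen, J.; Smola, A.J.; Williamson, R.C. Online learning with kernels. *IEEE Trans. Signal Process.* **2004**, *52*, 2165–2176.
5. Collobert, R.; Sinz, F.; Weston, J.; Bottou, L. Trading convexity for scalability. In Proceedings of the International Conference on Machine Learning, 2006; pp. 201–208.
6. Zhao, Y.P.; Sun, J.G. Robust truncated support vector regression. *Expert Syst. Appl.* **2010**, *37*, 5126–5133.
7. Hazan, E.; Agarwal, A.; Kale, S. Logarithmic regret algorithms for online convex optimization. *Mach. Learn.* **2007**, *69*, 169–192.
8. Chen, X.; Minasyan, E.; Lee, J.D.; Hazan, E. Provable regret bounds for deep online learning and control. *arXiv* **2021**, arXiv:2110.07807.
9. Pedramfar, M.; Khanna, R.; Quinn, C.J.; Aggarwal, V. Tilted convexity and an exact offline–online separation. *arXiv* **2026**, arXiv:2611.03472.
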